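# Split and Diameter Clustering for All Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yan and Sriskandarajah (1996) showed that the dominance class of the bipartitions of $N$ entities, with respect to diameter and split, can be found in $O(N^2)$ time. Their class takes no account of the sizes of the clusters. In this paper, we find the efficient diameter-split pairs for every cluster size at once, in $O(N^2\log^2N)$ expected time. The algorithm is randomized, its output is always correct, and any listed pair can be turned into a bipartition in $O(N\log^2N)$ expected time. There may be $\Omega(N^2)$ pairs, so the bound is optimal up to the factor $\log^2N$. For one prescribed set of admissible sizes, we obtain the dominance class, with all its bipartitions, in deterministic $O(N^2)$ time on a word RAM. The 1996 theorem is the case in which every size is admissible. For points in the Euclidean plane, the efficient pairs without size restriction are found in $O(N\log N)$ time, and the minimum diameters for all sizes in $O(N\log^3N)$ expected time.

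**Keywords:** Diameter; Split; Cluster size; Pareto efficiency; Subset sums; Randomized algorithm.

## 1. Introduction

A partition of a data set is usually judged by how homogeneous its clusters are and by how well they are separated. Following Delattre and Hansen (1980), we measure homogeneity by the *diameter*, the largest dissimilarity within a cluster, and separation by the *split*, the smallest dissimilarity between clusters. A small diameter and a large split can seldom be had together. One therefore looks for the efficient partitions, in which neither criterion can be improved without harming the other.

For two clusters, Wang, Yan and Sriskandarajah (1996, Theorem 3) solve this problem in $O(N^2)$ time, where $N$ is the number of entities. They compute a *dominance class*, which contains one bipartition for each efficient pair of values. It therefore contains an optimum for every weighted sum of the two criteria, and also for their ratio, later studied by Wang and Chen (2012). No algorithm that reads the dissimilarity matrix can be asymptotically faster. We ask how much more can be learned in about the same time.

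The class gives no control over the sizes of the clusters. Its best separated member may isolate a single entity, and a user who needs groups of given sizes cannot simply discard the unsuitable members: the best admissible bipartitions may never have entered the class. Section 4 shows that this happens for the data used in the 1996 paper.

Size constraints have been studied for the diameter alone. Avis (1986) reduces the problem with one prescribed size to subset sums and obtains an $O(N^2\log N)$ algorithm. The closest work to ours is that of Xu and Yang (2026), who find the minimum diameter for all sizes in $O(N^2)$ time by dynamic programming on a maximum spanning tree. For Euclidean data in fixed dimension they obtain subquadratic time, but only for a single size. Thus the trade-off of diameter against split, and that of diameter against size, are each known in quadratic time. Repeating the dynamic program for every value of the split gives the joint trade-off in $O(N^3)$ time, and we know of no better published bound.

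We prove the following results for bipartitions.

1. For arbitrary dissimilarities, the efficient pairs for all sizes are found in $O(N^2\log^2N)$ expected time (Theorem 3). Their number can be $\Omega(N^2)$ (Proposition 1).
2. For any one set of admissible sizes, the dominance class is found in deterministic $O(N^2)$ time (Theorem 4). This contains the 1996 theorem. The feasibility test of Xu and Yang would give the same result with an extra polylogarithmic factor.
3. For points in the plane, the efficient pairs of the 1996 theorem, and the optimal values of Xu and Yang for all sizes, are found in near-linear rather than quadratic time, the latter in expectation (Corollary 1).

The first result requires the solution of about $N^2$ related subset sum problems. We store a set of subset sums as a union of arithmetic progressions whose common difference is one of the summands, chosen at random. With $k$ summands, the expected number of progressions is $O((N\log N)/k)$, and a further summand can be added in that expected time. Sublinear amortized bounds for adding summands were given by Saleh and Seddighin (2022). We need a bound for each individual addition, because our additions are repeatedly undone.

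Several ingredients are borrowed. The count of progressions follows from a sumset inequality of Gyarmati, Matolcsi and Ruzsa (2010). Runs along the summand currently being added are used by Le and Le (2026) for modular subset sums. The random choice is maintained by reservoir sampling (Vitter 1985), and our recursion on contracted graphs is a two-parameter form of a standard offline technique (see Eppstein 1994).

Section 2 sets out the notation and the known results that we use. Section 3 describes the algorithms, and Section 4 works through an example. Euclidean data are treated in Section 5, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. Problem Formulation

Let $V=\{v_1,\dots,v_N\}$, $N\ge2$, and let $G$ be the complete graph on $V$, weighted by a symmetric nonnegative dissimilarity $f$ with $f(v,v)=0$. Ties are allowed, and the triangle inequality is not assumed. For a bipartition $P=(V_1,V_2)$ into nonempty clusters, put

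$$d(P)=\max_{l=1,2}\ \max_{u,v\in V_l}f(u,v),\qquad s(P)=\min_{u\in V_1,\,v\in V_2}f(u,v).$$

The *size* of $P$ is $|V_1|$. We say that $P'$ *dominates* $P''$ if $d(P')\le d(P'')$ and $s(P')\ge s(P'')$. Equivalently, $P'$ is at least as good as $P''$ for the objective $\alpha d-(1-\alpha)s$, for all $\alpha\in[0,1]$.

Let $K\subseteq\{1,\dots,N-1\}$ be a nonempty set of admissible sizes. A *dominance class* $\mathbf D_K$ is a minimal set of bipartitions with sizes in $K$ such that every bipartition with size in $K$ is dominated by one of them. The pairs $(d,s)$ of its members are the *efficient pairs* for $K$. We write $\mathbf D_c$ when $K=\{c\}$, and $\mathbf D$ when every size is admissible.

Running times refer to a RAM with words of $\Theta(\log N)$ bits. Comparing two dissimilarities takes constant time, and so does drawing a uniform integer from $\{1,\dots,k\}$ for $k\le N$.

Let $T_1$ be a minimum spanning tree of $G$, with edges $e_1,\dots,e_{N-1}$ in nondecreasing order of weight. Let $T_2$ be a maximum spanning tree, with edges $h_1,\dots,h_{N-1}$ in nonincreasing order. Let $d^*$ be the diameter of the bipartition obtained by bicoloring $T_2$. All of these can be computed in $O(N^2)$ time. Define

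$$\delta_i=\max\{d^*,f(h_{i+1})\},\qquad \sigma_j=f(e_{j+1})\qquad(0\le i,j\le N-2),$$

and $\delta_{N-1}=d^*$. Let $i(P)$ be the largest $i$ such that $P$ cuts all of $h_1,\dots,h_i$. Let $j(P)$ be the largest $j$ such that $P$ cuts none of $e_1,\dots,e_j$. Note that $j(P)\le N-2$.

**Theorem 1.** (Delattre and Hansen 1980; Hansen and Jaumard 1987; Xu and Yang 2026) *Every bipartition $P$ satisfies $d(P)=\delta_{i(P)}$ and $s(P)=\sigma_{j(P)}$.*

The short proof of this form of the statement is recalled in the Appendix. We also need the following inequality.

**Theorem 2.** (Gyarmati, Matolcsi and Ruzsa 2010) *Let $B_1,\dots,B_k$ be finite nonempty sets of integers. Let $S=B_1+\dots+B_k$, and let $S_t$ be the same sumset with $B_t$ omitted. Then $|S|^{k-1}\le\prod_{t=1}^k|S_t|$.*

## 3. The Dominance Classes

Theorem 1 turns the problem into one on a grid. Let $n$ be the least power of two with $n\ge N$, and for $N\le t\le n$ let $h_t$ and $e_t$ be loops at $v_1$. A *cell* is a pair $z=(i,j)$ of integers with $0\le i,j\le n$. Its graph $\Gamma(z)$ is the multigraph on $V$ with edges $h_1,\dots,h_i,e_1,\dots,e_j$. A red-blue coloring is *valid* for $z$ if, in $\Gamma(z)$, the ends of each $h$-edge have different colors and the ends of each $e$-edge have the same color.

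Let $C(z)$ be the set of the numbers of red entities in the valid colorings. This set can only shrink as $i$ or $j$ grows, and it is empty for $i\ge N$. Our aim is to compute the table

$$I(j,c)=\max\{i: c\in C(i,j)\}\qquad(0\le j\le N-2,\ 1\le c\le N-1),\tag{1}$$

where an entry is left undefined if there is no such $i$.

To see that the table suffices, let $I_K(j)$ be the largest defined entry $I(j,c)$ with $c\in K$, if there is one, and consider the pairs

$$(\delta_{I_K(j)},\ \sigma_j),\qquad 0\le j\le N-2.\tag{2}$$

By Theorem 1, a valid coloring for $(I_K(j),j)$ with size in $K$ is at least as good as the corresponding pair. Conversely, a bipartition $P$ with size in $K$ has $i(P)\le I_K(j(P))$, so it is no better than the pair with $j=j(P)$. Hence the efficient pairs for $K$ are the efficient members of the list (2), and the colorings just described attain them. Both coordinates in (2) are monotone in $j$, so one pass extracts these members.

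Next we express $C(z)$ by subset sums, as Avis (1986) does for the diameter alone. A component of $\Gamma(z)$ is *blocked* if it has no valid coloring, and the cell $z$ is blocked if one of its components is. Any other component has two uniquely determined sides, one of them possibly empty. Its *gap* is the absolute difference of their sizes. A component is *live* if it is not blocked and its gap is positive.

Let $A(z)$ be the multiset of the gaps of the live components, and put $k(z)=|A(z)|$. For a multiset $A$, let $\|A\|$ be its sum and $S(A)$ its set of subset sums. Then $\|A(z)\|\le N$ for every cell. If $z$ is blocked, $C(z)$ is empty. Otherwise

$$C(z)=\tfrac12\bigl(N-\|A(z)\|\bigr)+S(A(z)),\tag{3}$$

since we may color the smaller side of every component red and then reverse the colors in any components we choose.

Writing out (3) at every cell would take cubic time, so we compress the sets. A *$q$-run* of a set $S$ of integers is a maximal progression $x,x+q,\dots,x+lq$ contained in $S$, with $l\ge0$. Let $\rho_q(S)$ be the number of $q$-runs.

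**Lemma 1.** *If $S$ is the set of subset sums of positive integers $a_1,\dots,a_k$, then*

$$\sum_{t=1}^k\rho_{a_t}(S)\le|S|\ln|S|.$$

We keep the summands on a stack. Level $k$ stores the summand $a_k$, a *step* $q_k$, and the list of the $q_k$-runs of $S(\{a_1,\dots,a_k\})$. Level 0 stores the set $\{0\}$ with step 1. A pop discards the top level, and a push works as follows.

```
Procedure push(a)
   begin
      let k be the height of the stack plus one;
      copy the step q and the run list R of the top level;
      with probability 1/k, set q = a and rewrite R as a list of a-runs;
      merge R with its translate R + a;
      store a, q and the merged list as level k;
   end
```

**Lemma 2.** *Consider a sequence of pushes and pops that does not depend on the random choices, and in which the summands on the stack always total at most $N$. Whenever the height is $k$, the top list has expected length $O((N\log N)/(k+1))$. Every push to height $k$ takes $O((N\log N)/k)$ expected time.*

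It remains to visit the cells so that few pushes take place at small heights. A *box* $Q$ is the set of cells lying coordinatewise between two cells $Q^-\le Q^+$. Its *edges* are those of $\Gamma(Q^+)$ that are absent from $\Gamma(Q^-)$, and $m(Q)$ is their number.

A live component of $\Gamma(Q^-)$ is *stable* in $Q$ if the component of $\Gamma(Q^+)$ containing it is not blocked and contains no other live component of $\Gamma(Q^-)$. Let $A(Q)$ be the multiset of the gaps of the stable components, and let $u(Q)=k(Q^-)-|A(Q)|$ be the number of live components that are not stable. For a box consisting of one cell $z$, we have $A(Q)=A(z)$.

**Lemma 3.** *The function $k(z)$ is nonincreasing in both coordinates. If $Q'\subseteq Q$ are boxes, then $A(Q)\subseteq A(Q')$ as multisets, and $|A(Q')|\le|A(Q)|+u(Q)$. Moreover,*

$$u(Q)\le2m(Q)\qquad\text{and}\qquad u(Q)\le2\,[\,k(Q^-)-k(Q^+)\,].\tag{4}$$

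The algorithm divides $[0,n]\times[0,n]$ recursively into quarters. The resulting boxes, called *squares*, have the form $[i,i+L]\times[j,j+L]$, where $L$ is a power of two dividing $i$ and $j$. Neighboring squares share their borders. On entry to a square $Q$, the stack holds $A(Q)$. For the whole grid this multiset is empty, because $\Gamma(n,n)$ is connected and blocked.

```
Algorithm SIZES
   input: G;
   output: the table I and the efficient pairs for every size.
1  begin
2     construct T1 and T2, sort their edges, and compute d*;
3     mark all entries of I undefined, and empty the stack;
4     visit([0,n] x [0,n]);
5     for c = 1 to N-1, extract the efficient pairs from (2) with K = {c};
6  end

Procedure visit(Q)
   begin
      if Q has side 1, then
         let (i,j) = Q^-;
         if j <= N-2, set I(j,c) = i for each size c in C(i,j) \ C(i+1,j);
      else for each quarter Q' of Q do
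         push the elements of A(Q') - A(Q);
         visit(Q');
         pop these elements;
      endfor
   end
```

At a unit square, the difference of the two sets is taken on their run lists, and it is skipped when it is known to be empty. The second inequality in (4) lets us charge the work in a square to the decrease of $k(z)$ across it, and these charges telescope along the diagonals of the grid. This leads to our main result, which is proved in the Appendix.

**Theorem 3.** *Algorithm* SIZES *always finds the table (1) and the efficient pairs of all the classes $\mathbf D_1,\dots,\mathbf D_{N-1}$. For every input, its expected running time is $O(N^2\log^2N)$. A bipartition attaining any one listed pair, with the required size, can then be written out in $O(N\log^2N)$ expected time.*

**Remark.** The table also solves the problem in which the *balance* $\min(|V_1|,|V_2|)$ is a third criterion, to be maximized. For a weight $s$ of $T_1$, let $F(s,b)$ be the least diameter of a bipartition with split at least $s$ and balance at least $b$. Then $F(s,b)=\min_{b\le c\le N/2}\delta_{I(j,c)}$, where $j$ is the least index with $\sigma_j=s$. Here undefined and out-of-range values count as $\infty$. The triple $(F(s,b),s,b)$ is efficient exactly when $F$ increases strictly both on replacing $b$ by $b+1$ and on replacing $s$ by the next larger weight. All efficient triples are thus found in $O(N^2)$ further time.

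Although $\mathbf D$ has fewer than $N$ members, the output of Theorem 3 can be quadratic.

**Proposition 1.** *For every $m\ge1$ there is a metric on $N=4m+2$ entities with at least $m^2$ efficient triples of diameter, split and balance. For this metric, the classes $\mathbf D_c$ together have at least $m^2$ distinct efficient pairs.*

When only one set $K$ is of interest, it is enough to follow the boundary of the region in which $C(z)$ meets $K$. This takes only $O(N\log N)$ pushes, and randomization is not needed.

**Theorem 4.** *For any given nonempty $K\subseteq\{1,\dots,N-1\}$, a dominance class $\mathbf D_K$, with all its bipartitions written out, can be found in deterministic $O(N^2)$ time.*

This bound is best possible. Even the minimum diameter for $K=\{N/2\}$ requires $\Omega(N^2)$ dissimilarities to be read (Xu and Yang 2026, Theorem 4.1).

## 4. An example

We use the 13 psychological tests of Harman (1967), with the dissimilarities given in Table 2 of Wang, Yan and Sriskandarajah (1996). The first nine edges of $T_2$ are

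$$(3,10),\ (2,10),\ (3,11),\ (6,12),\ (4,10),\ (9,12),\ (1,10),\ (3,12),\ (2,7),$$

and $d^*=0.819$. Take $j=7$, so that $\sigma_7=0.511$. The edges $e_1,\dots,e_7$ tie together the groups $\{5,\dots,9\}$ and $\{10,\dots,13\}$. Table 1 shows the cells $(i,7)$.

| $i$ | $\delta_i$ | $A(i,7)$ | $C(i,7)$ |
|---|---|---|---|
| 0 | 1.075 | 5, 4, 1, 1, 1, 1 | 0, …, 13 |
| 1 | 0.943 | 5, 3, 1, 1, 1 | 1, …, 12 |
| 2, 3 | 0.909, 0.909 | 5, 2, 1, 1 | 2, …, 11 |
| 4 | 0.901 | 3, 1, 1 | 4, …, 9 |
| 5, 6 | 0.887, 0.884 | 4, 1 | 4, 5, 8, 9 |
| 7, 8 | 0.860, 0.843 | 5 | 4, 9 |
| 9 | 0.843 | blocked | empty |

Table 1. The Cells with $j=7$

Consider the unit square $Q=[1,2]\times[7,8]$, whose edges are $h_2=(2,10)$ and $e_8=(1,13)$. Its stable components are $\{5,\dots,9\}$ and $\{4\}$. The stack therefore represents the set $\{0,1,5,6\}$, which has two runs for either possible step. Adding the gaps $3,1,1$ and translating by 1 gives $C(1,7)$. Adding $2,1$ instead and translating by 2 gives $C(2,7)$. Their difference yields $I(7,1)=I(7,12)=1$.

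Table 2 gives the complete output. The sizes $c$ and $13-c$ have the same pairs.

| $c$ | Efficient pairs $(d,s)$ |
|---|---|
| 1 | (0.909, 0.415), (0.943, 0.597), **(1.075, 0.682)** |
| 2 | (0.909, 0.597) |
| 3 | (0.843, 0.448), (0.909, 0.532) |
| 4 | **(0.843, 0.511)** |
| 5 | **(0.819, 0.278)**, (0.843, 0.381), (0.860, 0.415), **(0.884, 0.532)**, (1.075, 0.605) |
| 6 | **(0.819, 0.278)**, (0.860, 0.415), **(0.901, 0.597)**, (1.075, 0.605) |

Table 2. The Classes $\mathbf D_c$, with the Pairs of $\mathbf D$ in Bold

A user who needs clusters of six and seven tests has four efficient choices, and two of them are absent from $\mathbf D$. One of these has $V_1=\{1,2,3,4,12,13\}$, with diameter 0.860 and split 0.415.

## 5. An extension

After line 2, Algorithm SIZES never returns to the dissimilarity matrix. For Euclidean data the two trees can be built in subquadratic time, so the cost of the remaining work becomes important. Two problems with output of linear size can be solved from the trees in near-linear time.

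**Theorem 5.** *Suppose that the weighted trees $T_1$, $T_2$ and the value $d^*$ are given.*

*(a) The efficient pairs of $\mathbf D$ can be found in deterministic $O(N\log N)$ time. A bipartition attaining any one of them takes $O(N)$ further time.*

*(b) For any one threshold $s\ge0$, the least diameter of a bipartition of size $c$ with split at least $s$ can be found for all $c$ in $O(N\log^3N)$ expected total time.*

In the plane, $T_1$ and the diameter of a point set can be computed in $O(N\log N)$ time (Preparata and Shamos 1985), and so can $T_2$ (Monma, Paterson, Suri and Yao 1990). In fixed dimension $p\ge3$, both trees can be computed in $O(N^{2-2/(\lceil p/2\rceil+1)+\epsilon})$ expected time for every $\epsilon>0$ (Agarwal, Edelsbrunner, Schwarzkopf and Welzl 1991; Agarwal, Matoušek and Suri 1992). The same holds for $d^*$, since the diameter of each color class is the longest edge of its own maximum spanning tree. These results assume, as usual, unit-cost arithmetic on the coordinates.

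**Corollary 1.** *For $N$ points in the Euclidean plane, the bounds of Theorem 5 hold with only the points given. In fixed dimension $p\ge3$, both problems are solved in $O(N^{2-2/(\lceil p/2\rceil+1)+\epsilon})$ expected time.*

In the plane, part (a) gives the whole trade-off within the $O(N\log N)$ time that Asano, Bhattacharya, Keil and Yao (1988) need for the minimum diameter alone. Part (b) with $s=0$ is the all-sizes problem of Xu and Yang (2026).

## 6. Conclusion

For bipartitions, the trade-off between diameter and split can be computed for every cluster size at an expected cost only $O(\log^2N)$ times that of reading the data. One prescribed set of sizes can be handled with no asymptotic loss at all.

We have not removed either the logarithmic factors or the randomization from Theorem 3. Lemma 1 guarantees a good step for each set separately, but changing the step costs $O(N)$ time, and we do not know a deterministic rule that changes it rarely enough. Whether the table (1) can be computed in $O(N^2)$ time remains open.

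## Appendix

**Proof of Theorem 1.** Write $i=i(P)$ and $j=j(P)$. The edge $e_{j+1}$ is cut, so $s(P)\le\sigma_j$. If $u,v$ lie in different clusters, their path in $T_1$ contains a cut edge $e_t$, and $t>j$. Hence $f(u,v)\ge f(e_t)\ge\sigma_j$.

Now let $u,v$ lie in the same cluster. If their path in $T_2$ contains an uncut edge $h_t$, then $t>i$ and $f(u,v)\le f(h_t)\le\delta_i$. Otherwise the path has even length, and $f(u,v)\le d^*$. Thus $d(P)\le\delta_i$.

Conversely, $h_{i+1}$ is uncut if $i<N-1$. If $d^*>0$, an edge attaining $d^*$ in the bicoloring closes an odd cycle with $T_2$, and all weights on this cycle are at least $d^*$. Some edge of the cycle is uncut, so $d(P)\ge d^*$. ∎

**Proof of Lemma 1.** Let $S_t\subseteq S$ be the set of subset sums formed without the $t$-th summand. The largest element $x$ of an $a_t$-run of $S$ is not in $S_t$, for otherwise $x+a_t\in S$. Hence

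$$\rho_{a_t}(S)\le|S|-|S_t|\le|S|\ln(|S|/|S_t|).$$

Theorem 2 with $B_t=\{0,a_t\}$ gives $\prod_t(|S|/|S_t|)\le|S|$. For $k=1$ this is immediate, as $S_1=\{0\}$. Summing over $t$ proves the lemma. ∎

**Proof of Lemma 2.** Store the run $\{r+qt:x\le t\le y\}$, where $0\le r<q$, as the triple $(r,x,y)$, and keep the triples in lexicographic order. Write $a=ql+r_0$ with $0\le r_0<q$. Translation by $a$ sends $(r,x,y)$ to

$$(r+r_0,\ x+l,\ y+l)\quad\text{if }r+r_0<q,\qquad (r+r_0-q,\ x+l+1,\ y+l+1)\quad\text{otherwise}.$$

Moving the triples of the second kind to the front restores the order. The union or difference of two sets with the same step is found by scanning their lists together, fusing overlapping or adjacent runs. So adding a summand without changing the step takes time linear in the length of the list, and at most doubles that length. Changing the step takes $O(N)$ time: we mark the set in an array indexed by $0,\dots,N$ and scan each residue class.

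Fix a moment at which the stack holds $a_1,\dots,a_k$, with $k\ge1$. The pushes that placed these summands are determined in advance, so their random choices are independent. The last of them to reset the step is the $t$-th with probability

$$\frac1t\prod_{l=t+1}^k\Bigl(1-\frac1l\Bigr)=\frac1k.$$

By Lemma 1, the expected length of the top list is at most $(N+1)\ln(N+1)/k$. At height 0 the length is 1. A push to height $k$ costs $O(N)$ with probability $1/k$, and otherwise it costs time linear in the length of the list at level $k-1$. Both claims follow. ∎

**Proof of Lemma 3.** Let $Y$ be a component of $\Gamma(Q^+)$ that contains $t$ live components of $\Gamma(Q^-)$. Its contribution to $k(Q^-)-k(Q^+)$ is $t-1$ if $Y$ is live, and $t$ otherwise. If $Y$ is not blocked, then a valid coloring of $Y$ gives equally many red and blue entities to each component of $\Gamma(Q^-)$ in $Y$ that is not live. There are four cases.

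- If $t=0$, then $Y$ is not live, and it contributes 0.
- If $t=1$ and $Y$ is not blocked, it contributes 0, and its live component is stable.
- If $t=1$ and $Y$ is blocked, it contributes 1, and it contains one unstable live component.
- If $t\ge2$, it contributes at least $t-1\ge t/2$, and it contains $t$ unstable live components.

Summing over $Y$ gives the second inequality of (4), and with it the monotonicity of $k$. An unstable live component must contain an end of an edge of $Q$, which gives the first inequality.

Now let $X$ be stable in $Q$, and let $Y$ be the component of $\Gamma(Q^+)$ containing it. The components of $\Gamma(Q'^-)$ inside $Y$ are unions of components of $\Gamma(Q^-)$. By the observation above, the one containing $X$ has the same gap as $X$, and all the others have gap 0. It is stable in $Q'$, because its component in $\Gamma(Q'^+)$ lies inside $Y$. Different stable components $X$ lie in different components $Y$, so $A(Q)\subseteq A(Q')$. Finally, $|A(Q')|\le k(Q'^-)\le k(Q^-)=|A(Q)|+u(Q)$. ∎

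**Proof of Theorem 3.** By Lemma 3, the stack holds $A(Q)$ on entry to each square $Q$. For fixed $j$, the sets $C(i,j)$ decrease to $C(N,j)=\varnothing$. Hence each defined entry of (1) is assigned exactly once, and correctly. The sequence of pushes and pops depends only on the input, so Lemma 2 applies. Lines 2, 3 and 5 take $O(N^2)$ time, and it remains to analyze line 4.

*Finding the summands.* With each box $Q$ we keep a *summary*. It lists the components of $\Gamma(Q^-)$ that meet an edge of $Q$, each with its two side sizes or the mark "blocked". For each end of each edge of $Q$, it records the component and, if that is not blocked, the side. It also records $\|A(Q^-)\|$ and whether $Q^-$ is blocked. The summary of the whole grid is built in $O(N)$ time.

For any $z\in Q$, a graph search on the summary determines in $O(m(Q))$ time how the listed components combine in $\Gamma(z)$, which of the resulting components are blocked, and the sides of the others. The unlisted components are unchanged throughout $Q$, and the live ones among them are stable in every box $Q'\subseteq Q$.

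Searches at $Q^+$, $Q'^-$ and $Q'^+$ therefore give the summary of $Q'$ and the multiset $A(Q')-A(Q)$ in $O(m(Q))$ time. Equal gaps are canceled with one array of counters indexed by $1,\dots,N$, whose touched entries are reset after use. A square of side $L$ has $m(Q)=2L$, so the total time for this work is $\sum_L(n/L)^2\,O(L)=O(N^2)$.

*The cost of one square.* Put

$$w(Q)=\sum_{t=1}^{u(Q)}\frac1{|A(Q)|+t}.$$

By Lemmas 2 and 3, the pushes needed to enter a quarter of $Q$ take $O(w(Q)N\log N)$ expected time. Pops are charged to the corresponding pushes.

Let $Q$ be a unit square with $Q^-=z=(i,j)$, and let $z'=(i+1,j)$. Each of $A(z)$ and $A(z')$ exceeds $A(Q)$ by at most $u(Q)\le4$ elements. If the cell is not blocked, we can obtain its set (3) from the top list by adding these elements *without changing the step*, and then translating. This takes time linear in the length of the top list. We proceed as follows.

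- If $z$ is blocked, there is nothing to report.
- If $z'$ is blocked and $z$ is not, we report all of $C(z)$ in $O(N)$ time. This happens at most once for each $j$.
- If neither is blocked and $u(Q)=0$, then $A(z)=A(z')$. By (3) there is nothing to report.
- If neither is blocked and $u(Q)>0$, we form both run lists and subtract them. By Lemma 2, the expected time is $O((N\log N)/(|A(Q)|+1))$, which is $O(w(Q)N\log N)$, plus constant time for each reported entry.

The expected time of line 4 is therefore

$$O\Bigl(N^2+N\log N\sum_Qw(Q)\Bigr),\tag{5}$$

where the sum is over all squares.

*Summing over the squares.* Let $H(x)=\sum_{t=1}^x1/t$, with $H(0)=0$. Consider a square of side $L$ with $u=u(Q)>0$, and put $k=k(Q^-)=|A(Q)|+u$. For $1\le t\le u$ we have $|A(Q)|+t\ge tk/u$. Using both inequalities of (4), we obtain

$$w(Q)\le\frac uk\,H(u)\le2H(4L)\,\frac{k(Q^-)-k(Q^+)}{k(Q^-)}\le2H(4L)\bigl[H(k(Q^-))-H(k(Q^+))\bigr].$$

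The final bound also holds when $u=0$, since then $w(Q)=0$.

The squares of side $L$ fall into $2n/L-1$ diagonal chains, in which the corner $Q^+$ of each square is the corner $Q^-$ of the next. Along one chain, the bracketed terms sum to at most $H(N)$. Hence

$$\sum_Qw(Q)\le4nH(N)\sum_{l\ge0}\frac{H(2^{l+2})}{2^l}=O(N\log N),$$

and (5) is $O(N^2\log^2N)$.

*Writing out a bipartition.* Each listed pair comes with a size $c$ and a cell $z=(I(j,c),j)$. Find the components of $\Gamma(z)$ in $O(N)$ time, and push the elements of $A(z)$ on an empty stack. By Lemma 2, the expected time and the expected total length of the lists are both $O(N\log^2N)$.

Start with $x=c-(N-\|A(z)\|)/2$ and go down the stack. At level $t$, if $x$ is not in the set of level $t-1$, select $a_t$ and subtract it from $x$. Each test is one scan of a list. Match the selected summands to distinct components with these gaps. Color red the larger side of each matched component, and the smaller side of every other component (either side if its gap is 0). The coloring is valid for $z$ and has $c$ red entities. ∎

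**Proof of Proposition 1.** Take entities $v,x_1,\dots,x_m,y_1,\dots,y_m$ and a set $Z$ of $2m+1$ further entities. For $z\in Z$ and $1\le p,q\le m$, put

$$f(x_p,z)=p,\qquad f(v,y_q)=m+1+q,\qquad f(v,z)=2m+2.$$

Give every other pair of distinct entities the dissimilarity $m+1$. The bipartition $P_{pq}$ with $V_1=\{v,x_p,\dots,x_m,y_1,\dots,y_q\}$ has split $p$, diameter $m+1+q$ and balance $|V_1|\le N/2$.

Suppose that $P$ dominates $P_{pq}$. The bound on its diameter separates $v$ from $Z$ and from every $y_t$ with $t>q$. The bound on its split places every $x_t$ with $t<p$ in the cluster containing $Z$. So the cluster of $v$ is a subset of $V_1$. If the balance of $P$ is at least $|V_1|$, then $P$ has the same clusters as $P_{pq}$. Thus each $P_{pq}$ is efficient for the three criteria, and also for its own size. The $m^2$ pairs $(d,s)$ are distinct.

Finally, add $2m$ to the dissimilarity of every pair of distinct entities. This preserves all comparisons and places the values in $[2m+1,4m+2]$, so the result is a metric. ∎

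**Proof of Theorem 4.** Use the same squares and summaries, but store each level of the stack as a string of $N+1$ bits. A push is then a shift followed by a bitwise "or", and it takes $O(N/\log N)$ time, as in Pisinger (2003).

Start at the cell $(i,j)=(N-1,0)$. If $C(i,j)\cap K$ is empty, decrease $i$. Otherwise record $I_K(j)=i$ and increase $j$. Stop when $i<0$ or $j>N-2$. Since $C(i,j)$ is monotone in both coordinates, this walk finds all the defined values $I_K(j)$ with at most $2N$ tests.

At the current cell $z$, we keep the summaries and stack levels of the unit square with $Q^-=z$ and of its ancestors. If $z$ is blocked, the test fails. Otherwise it needs at most four more pushes, one shift, and one intersection with the bit string of $K$. On moving to the next cell, we pop back to the lowest common ancestor and descend again.

Both coordinates move monotonically, so a square of side $L$ is entered at most $2n/L$ times in all. By Lemma 3, applied to the parent square, each entry needs at most $8L$ pushes. It also needs $O(L)$ other work. The walk thus makes $O(N\log N)$ pushes and takes $O(N^2)$ time.

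At each of the at most $N-1$ successful tests, we write out a bipartition as in the proof of Theorem 3. Membership in a level now takes constant time, so each bipartition costs $O(N)$. We keep one bipartition for each efficient member of (2). ∎

**Proof of Theorem 5.** First sort the edges of the two trees, in $O(N\log N)$ time.

(a) An unblocked cell $(i,j)$ with $j\le N-2$ has a valid coloring that uses both colors. For $i\ge1$ every valid coloring does, and for $i=0$ the graph has at least two components. So when all sizes are admissible, the walk of Theorem 4 only has to test whether cells are blocked. It needs the summaries but not the stack, and it takes $O(N\log N)$ time. A bipartition for a given cell is found by one search of its graph.

(b) Let $j$ be the least index with $\sigma_j\ge s$. If there is none, no bipartition qualifies. Otherwise, by Theorem 1, the required values are $\delta_{I(j,c)}$, and an undefined entry means that the size $c$ is impossible.

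Let $i_0$ be the largest $i$ for which $(i,j)$ is not blocked. Let $i_1>\dots>i_r$ be the indices $i<i_0$ with $k(i+1,j)<k(i,j)$. These indices are found in $O(N\log N)$ time by inserting the edges in order and relabeling the smaller component at each merge. At every other $i<i_0$, Lemma 3 and (3) give $C(i,j)=C(i+1,j)$.

Put $z_t=(i_t,j)$. Then $I(j,c)=i_0$ for $c\in C(z_0)$, and $I(j,c)=i_t$ for $c\in C(z_t)\setminus C(z_{t-1})$. The remaining entries are undefined. We compute $C(z_0)$ from an empty stack, in $O(N\log^2N)$ expected time. If $r=0$, we are done.

Otherwise, we run Procedure visit on a binary tree of boxes. For each power of two $L<2r$ and each integer $p\ge0$ with $pL<r$, the tree has the box with

$$Q^-=z_{\min\{(p+1)L,\,r\}},\qquad Q^+=z_{pL}.$$

Loading the stack for the root takes $O(N\log^2N)$ expected time. The boxes with the same $L$ have disjoint sets of edges, so all the summaries take $O(N\log N)$ time.

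One edge affects at most two components, so $k(z_t)-k(z_{t-1})\in\{1,2\}$. Hence $k(z_t)\ge t$, and (4) gives $u(Q)\le4L$ and $|A(Q)|\ge(p-4)L$. In particular $u(Q)\le4$ at the leaves, where $C(z_t)\setminus C(z_{t-1})$ is found just as for a unit square.

For $p\ge5$ we have $w(Q)\le4/(p-4)$, and for $p\le4$ we have $w(Q)\le H(N)$. The sum of $w(Q)$ is therefore $O(\log N)$ for each $L$, and $O(\log^2N)$ in all. As in the proof of Theorem 3, the stack operations and the subtractions take $O(N\log N\sum_Qw(Q))=O(N\log^3N)$ expected time. ∎

## References

AGARWAL, P. K., EDELSBRUNNER, H., SCHWARZKOPF, O., and WELZL, E. (1991), "Euclidean Minimum Spanning Trees and Bichromatic Closest Pairs," *Discrete & Computational Geometry, 6*, 407-422.

AGARWAL, P. K., MATOUŠEK, J., and SURI, S. (1992), "Farthest Neighbors, Maximum Spanning Trees and Related Problems in Higher Dimensions," *Computational Geometry: Theory and Applications, 1*, 189-201.

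ASANO, T., BHATTACHARYA, B., KEIL, M., and YAO, F. (1988), "Clustering Algorithms Based on Minimum and Maximum Spanning Trees," in *Proceedings of the Fourth Annual Symposium on Computational Geometry*, 252-257.

AVIS, D. (1986), "Diameter Partitioning," *Discrete & Computational Geometry, 1*, 265-276.

DELATTRE, M., and HANSEN, P. (1980), "Bicriterion Cluster Analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence, PAMI-2*, 277-291.

EPPSTEIN, D. (1994), "Offline Algorithms for Dynamic Minimum Spanning Tree Problems," *Journal of Algorithms, 17*, 237-250.

GYARMATI, K., MATOLCSI, M., and RUZSA, I. Z. (2010), "A Superadditivity and Submultiplicativity Property for Cardinalities of Sumsets," *Combinatorica, 30*, 163-174.

HANSEN, P., and JAUMARD, B. (1987), "Minimum Sum of Diameters Clustering," *Journal of Classification, 4*, 215-226.

HARMAN, H. H. (1967), *Modern Factor Analysis*, Chicago: University of Chicago Press.

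LE, P. D., and LE, K. (2026), "Deterministic Linear-Time Modular Subset Sum," arXiv:2609.30992.

MONMA, C., PATERSON, M., SURI, S., and YAO, F. (1990), "Computing Euclidean Maximum Spanning Trees," *Algorithmica, 5*, 407-419.

PISINGER, D. (2003), "Dynamic Programming on the Word RAM," *Algorithmica, 35*, 128-145.

PREPARATA, F. P., and SHAMOS, M. I. (1985), *Computational Geometry: An Introduction*, New York: Springer-Verlag.

SALEH, H., and SEDDIGHIN, S. (2022), "Dynamic Subset Sum with Truly Sublinear Processing Time," arXiv:2209.04936.

VITTER, J. S. (1985), "Random Sampling with a Reservoir," *ACM Transactions on Mathematical Software, 11*, 37-57.

WANG, J., and CHEN, J. (2012), "Clustering to Maximize the Ratio of Split to Diameter," in *Proceedings of the 29th International Conference on Machine Learning*, arXiv:1206.4605.

WANG, Y., YAN, H., and SRISKANDARAJAH, C. (1996), "The Weighted Sum of Split and Diameter Clustering," *Journal of Classification, 13*, 231-248.

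XU, C., and YANG, M. (2026), "An Optimal Algorithm for Cardinality-Constrained Diameter Partitioning," arXiv:2605.03431.
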